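Claude

*Autonomous unpublished manuscript*

Article

# A Finite Algorithm for Linear Copositive Programming Problems Without Regularity Conditions: An Approach Based on Semidefinite Cuts

**Abstract:** We show that every linear copositive problem with $n$ variables and matrices of order $p$ can be solved exactly by solving finitely many small semidefinite problems, given exact real arithmetic and an exact semidefinite solver. We assume neither feasibility, nor a constraint qualification, nor attainment of the optimal value. The method recognizes infeasibility, computes the optimal value, finds an optimal solution if one exists, and regularizes the problem in terms of its immobile indices. Each auxiliary problem has $O(n)$ variables and at most $n+2$ matrix inequalities of order at most $p$. The number of these problems is at most $2^{O(np)}$, whatever the data. A randomized rule reduces its expectation to $(np)^{O(n)}$, with an expected $2^p(np)^{O(n)}$ further arithmetic operations. It also follows that every linear copositive problem has an exact semidefinite relaxation with at most $n+1$ cuts.

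## 1. Introduction

Copositive programming (CoP) is optimization over the cone of symmetric matrices whose quadratic forms are non-negative on the non-negative orthant. It includes semidefinite programming (SDP) and gives exact convex models of many $\mathcal{NP}$-hard problems; see [1,2]. A linear CoP problem can also be read as a problem of semi-infinite programming (SIP) whose indices range over a simplex.

Algorithms for CoP use approximation hierarchies [3], simplicial partitions [4], cutting planes [5], or subgradients [6]. In general, they reach a solution only in the limit. Without a constraint qualification (CQ), even the limit may be wrong: an infeasible problem can have all its finite discretizations feasible. Finite termination is known for related tasks, such as testing a single matrix or form [7,8] and finding a rational completely positive factorization when one exists [9]. The general methods of real algebraic geometry [10] are also finite. Applied to the minors of the constraint matrix, they take $2^{O(np)}$ operations and make no use of convex optimization.

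The usual remedy for the failure of a CQ is regularization, for instance by facial reduction [11,12]. Kostyukova and Tchemisova [13,14] made it explicit for CoP by means of *immobile indices*, the indices whose constraints are active on the whole feasible set. Their algorithms RLCoP-1, RLCoP-2, and RLCoP-3 [14] are finite and recognize infeasibility. However, each iteration needs an exact solution, with multipliers, of a SIP problem with a nonconvex index set, and no finite procedure for these problems is given. The output is again a SIP problem. Moreover, the number of iterations can be exponential in $p$ already for $n=1$ (see Section 4.4).

In this paper, we ask whether a copositive problem can be regularized and solved in finitely many steps by a semidefinite solver alone. There is a reason to doubt it. For $p\ge5$, the copositive cone is not a projection of a spectrahedron [15], so no fixed semidefinite formulation, of any size, describes it.

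We show that the answer is nevertheless positive, given exact arithmetic and an exact SDP solver. The algorithm has three ingredients:

- A point violating copositivity on a minimal principal submatrix yields a valid linear matrix inequality.
- A point satisfying several such inequalities can be moved, by an explicit formula, to a point satisfying the corresponding copositive constraints exactly.
- A least-index rule decides which inequalities to keep, and bounds the number of iterations in terms of $n$ and $p$ only.

A randomized version of the rule needs an expected $(np)^{O(n)}$ semidefinite problems, which is polynomial in $p$ for fixed $n$. To our knowledge, this is the first method with semidefinite subproblems that terminates on every linear copositive problem.

Several tools are classical. Minimal non-copositive matrices were studied in [16,17], and the eigenvector argument in Lemma 3 is that of Kaplan [18]. The cuts have the form given by the S-lemma [19]. The pivoting rule is inspired by Bland's rule [20], and its randomization by the algorithms of Seidel [21] and Clarkson [22]. The treatment of unattained values follows the idea of double facial reduction [23].

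Section 2 fixes the notation and proves two preliminary lemmas. The cuts are studied in Section 3. Section 4 describes the algorithms, states the main results, and compares them with [14]. Section 5 concludes the paper, and two longer proofs are given in Appendix A.

## 2. Problem Statement, Basic Notation, and Some Preliminary Results

Let $n\ge1$, $p\ge2$, and $P:=\{1,\dots,p\}$. We write $\mathcal S^p$ for the space of real symmetric $p\times p$ matrices and $\mathcal{COP}^p$ for the cone of copositive ones. The principal submatrix of $D$ on $S\subset P$ is $D_S$. The relation $D\succeq0$ means that $D$ is positive semidefinite, and inequalities between vectors are componentwise. The vector of ones is $\mathbf e$, and the unit vectors are $e_k$.

We consider the problem

$$\min_{x\in\mathbb R^n}c^\top x\quad\text{s.t. }\mathcal A(x):=A_0+\sum_{j=1}^nA_jx_j\in\mathcal{COP}^p.\tag{1}$$

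Its feasible set is $X$, and its optimal value is $\mathrm{val}\in[-\infty,+\infty]$. Let $T:=\{t\in\mathbb R^p_+:\mathbf e^\top t=1\}$. For $X\ne\emptyset$, the set of normalized immobile indices is

$$T_{im}:=\{t\in T:t^\top\mathcal A(x)t=0\ \ \forall x\in X\}.$$

For a finite non-empty set $W\subset T$, let $\sigma(W)$ be the smallest positive component of its elements. Let $\Omega(W)$ be the set of $t\in T$ whose $\ell_1$-distance from $\operatorname{conv}W$ is at least $\sigma(W)$. Put $\Omega(\emptyset):=T$.

**Theorem 1** ([14], Theorem 1). *If $X\neq\emptyset$ and $W\subset T_{im}$ is finite, then*

$$X=\{x:\ \mathcal A(x)\tau\ge0\ \ \forall\tau\in W;\quad t^\top\mathcal A(x)t\ge0\ \ \forall t\in\Omega(W)\}.\tag{2}$$

As in [14], the description (2) is a *regularization* of (1) if some $\bar x\in X$ satisfies $t^\top\mathcal A(\bar x)t>0$ for all $t\in\Omega(W)$.

We use exact real arithmetic. An *SDP call* receives a problem with linear matrix inequalities and a linear or convex quadratic objective, known to be either infeasible or solvable. It reports infeasibility or returns a minimizer. Any minimizer may be returned, provided that the choice depends only on the problem received.

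It is convenient to treat a slightly wider class of constraints than (1).

**Definition 1.** A *block* $\alpha$ consists of a dimension $d_\alpha\in P$, an affine map $\mathcal A_\alpha:\mathbb R^n\to\mathcal S^{d_\alpha}$, and a cone $K_\alpha=\{t\in\mathbb R^{d_\alpha}:H_\alpha t\ge0\}$. Here $H_\alpha$ has at most $p$ rows and a trivial kernel, and $H_\alpha t>0$ for some $t$. The points that *satisfy* $\alpha$ form the closed convex set

$$X_\alpha:=\{x:t^\top\mathcal A_\alpha(x)t\ge0\ \ \forall t\in K_\alpha\}.$$

The restriction of $\alpha$ to a nonzero face of $K_\alpha$, written in a basis of the span of that face, is a *face block* of $\alpha$. A *system* $\Sigma$ is a family of at most $(p+1)2^p$ blocks that contains, up to the choice of bases, all face blocks of its members. Its feasible set is $X(\Sigma):=\bigcap_{\alpha\in\Sigma}X_\alpha$.

The *system of problem* (1) has one block for each non-empty $S\subset P$, with matrix $\mathcal A(x)_S$ and cone $\mathbb R^S_+$. Other systems occur only in Appendix A.2.

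The following test is a version of the classical criteria in [16]. Put $h_\alpha:=H_\alpha^\top\mathbf e$, so that $h_\alpha^\top t>0$ for all nonzero $t\in K_\alpha$.

**Lemma 1.** *A point $x$ violates a block $\alpha$ if and only if, for some face block $\beta$ of $\alpha$ (possibly $\beta=\alpha$), the matrix $\mathcal A_\beta(x)$ is nonsingular and $H_\beta\mathcal A_\beta(x)^{-1}h_\beta<0$.*

**Proof.** If the condition holds, then $t:=-\mathcal A_\beta(x)^{-1}h_\beta$ lies in $K_\beta$, and $t^\top\mathcal A_\beta(x)t=-h_\beta^\top t<0$.

Conversely, let $\beta$ be a violated face block of least dimension, and let $D:=\mathcal A_\beta(x)$. Minimize $t^\top Dt$ over the polytope $\{t\in K_\beta:h_\beta^\top t=1\}$. The minimum $\lambda$ is negative, so every minimizer $t$ is interior to $K_\beta$, and $Dt=\lambda h_\beta$. If $Du=0$ with $u\ne0$, then $h_\beta^\top u=0$. Moving from $t$ along $u$ would then give a minimizer on the boundary of $K_\beta$, which is impossible. Hence $D$ is nonsingular, and $H_\beta D^{-1}h_\beta=H_\beta t/\lambda<0$. $\square$

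In particular, a block whose proper face blocks are satisfied is tested by solving one linear system.

**Lemma 2.** *As $x$ ranges over $\mathbb R^n$, the set $\{\alpha\in\Sigma:x\notin X_\alpha\}$ takes at most $\exp(4np)$ values.*

**Proof.** By Lemma 1, this set is determined by the signs of $\det\mathcal A_\beta(x)$ and of the components of $H_\beta\operatorname{adj}(\mathcal A_\beta(x))h_\beta$, $\beta\in\Sigma$. These are $s\le(p+1)^22^p\le8^p$ polynomials of degree at most $p$. By [24], $s$ polynomials of degree at most $p$ in $n$ variables realize at most

$$\sum_{j=0}^n\binom sj4^jp(2p-1)^{n-1}\le\big(2p(4s+1)\big)^n$$

sign vectors. Finally, $2p(4\cdot8^p+1)\le\exp(4p)$ for $p\ge2$. $\square$

## 3. Properties of Semidefinite Cuts

The next lemma says that copositivity can be lost in the interior of a cone only by passing through a positive semidefinite matrix.

**Lemma 3.** *Let $K\subset\mathbb R^d$ be a pointed polyhedral cone with non-empty interior, and let $D,V\in\mathcal S^d$. Suppose that the quadratic form of $D$ is non-negative on $K$, and that the form of $V$ is non-negative on the boundary of $K$ but not on all of $K$. Then $D+\mu V\succeq0$ for some $\mu\ge0$.*

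**Proof.** The function

$$\varphi(\mu):=\min\{t^\top(D+\mu V)t:\ t\in K,\ \|t\|=1\}$$

is continuous, $\varphi(0)\ge0$, and $\varphi(\mu)\to-\infty$ as $\mu\to+\infty$. Let $\mu_*$ be the largest $\mu\ge0$ with $\varphi(\mu)\ge0$.

For $\mu>\mu_*$, a minimizer $t$ has a negative value, so it is interior to $K$. Hence it is an eigenvector of $D+\mu V$ with eigenvalue $\varphi(\mu)$. If a unit eigenvector $u$ had a smaller eigenvalue, then $t\cos\theta+u\sin\theta$ would lie in $K$ and have a smaller value for small $\theta\neq0$. Thus $\varphi(\mu)=\lambda_{\min}(D+\mu V)$ for all $\mu>\mu_*$. By continuity, $\lambda_{\min}(D+\mu_*V)=\varphi(\mu_*)\ge0$. $\square$

**Definition 2.** A pair $(\alpha,w)$ is a *witness* if $w\in\mathbb R^n$ violates $\alpha$ but satisfies all proper face blocks of $\alpha$. Its *cut* is the constraint

$$\mathcal A_\alpha(x)+\mu\mathcal A_\alpha(w)\succeq0,\qquad\mu\ge0,\tag{3}$$

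in $x$ and one additional variable $\mu$. Witnesses $(\alpha_1,w_1),\dots,(\alpha_k,w_k)$ are *compatible* if $w_i\in X_{\alpha_j}$ whenever $i\ne j$.

**Proposition 1.** *The set of $x$ that satisfy (3) for some $\mu$ is closed and convex. It contains $X_\alpha$ and does not contain $w$.*

**Proof.** Convexity is clear. The inclusion follows from Lemma 3 with $D=\mathcal A_\alpha(x)$ and $V=\mathcal A_\alpha(w)$. Take $t$ with $t^\top Vt=-1$. Then (3) implies $0\le\mu\le t^\top\mathcal A_\alpha(x)t$. This excludes $x=w$. It also keeps $\mu$ bounded when $x$ is bounded, which proves closedness. $\square$

A cut is generally weaker than the constraint $x\in X_\alpha$. For compatible witnesses, this loss can be repaired.

**Proposition 2.** *Let $(\alpha_i,w_i)$, $i=1,\dots,k$, be compatible witnesses.*

(i) *If $y$ satisfies their cuts with multipliers $\mu_1,\dots,\mu_k$, then*

$$z:=\frac{y+\sum_i\mu_iw_i}{1+\sum_i\mu_i}\tag{4}$$

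*satisfies all the blocks $\alpha_1,\dots,\alpha_k$.*

(ii) *If $\sum_ia_iw_i=0$ and $\sum_ia_i=0$ with $a\ne0$, then the same is true of*

$$z:=\frac{\sum_{i:a_i>0}a_iw_i}{\sum_{i:a_i>0}a_i}.\tag{5}$$

**Proof.** (i) Since $\mathcal A_{\alpha_j}$ is affine,

$$\Big(1+\sum_i\mu_i\Big)\mathcal A_{\alpha_j}(z)=\big[\mathcal A_{\alpha_j}(y)+\mu_j\mathcal A_{\alpha_j}(w_j)\big]+\sum_{i\ne j}\mu_i\mathcal A_{\alpha_j}(w_i).$$

The bracket is positive semidefinite. By compatibility, the other terms are non-negative on $K_{\alpha_j}$.

(ii) This is Radon's argument. The point $z$ is a convex combination of the $w_i$ with $a_i>0$, and also of those with $a_i<0$. For each $j$, one of the two combinations avoids $w_j$. Hence $z\in X_{\alpha_j}$. $\square$

## 4. Finite Algorithms Based on Semidefinite Cuts

We first consider the problem

$$\min f(x)\quad\text{s.t. }x\in Q\cap X(\Sigma)\tag{6}$$

in three cases:

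(a) $f=0$ and $Q$ is convex;

(b) $f(x)=\|x-a\|^2$ and $Q=\mathbb R^n$;

(c) $f$ is linear and $Q$ is convex and compact.

In each case, by Proposition 1, the minimization of $f$ over $Q$ subject to finitely many cuts is either infeasible or solvable. If $Q$ is a polyhedron, it takes one SDP call. Problem (1) is reduced to these cases in Section 4.3.

### 4.1. Algorithm CUT-1

Arrange the $m$ blocks of $\Sigma$ in a list in which each block comes after its proper face blocks. The algorithm maintains a stack of pairs $(\alpha_1,w_1),\dots,(\alpha_k,w_k)$, initially empty, and repeats the following iteration.

*Step 1.* If $k=0$ or $w_1,\dots,w_k$ are affinely independent, solve

$$\min_{x,\mu}f(x)\quad\text{s.t. }x\in Q,\quad\mathcal A_{\alpha_i}(x)+\mu_i\mathcal A_{\alpha_i}(w_i)\succeq0,\ \ \mu_i\ge0,\quad i=1,\dots,k.\tag{7}$$

If (7) is infeasible, then STOP: problem (6) is infeasible. Otherwise, take a solution $(y,\mu)$ and define $z$ by (4). If the points $w_i$ are affinely dependent, skip (7) and define $z$ by (5).

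*Step 2.* Find the first block $\alpha$ in the list that $z$ violates. If there is none, then STOP: $z$ is optimal.

*Step 3.* Delete from the stack all pairs whose block precedes $\alpha$ in the list. Append $(\alpha,z)$.

**Theorem 2.** *In each of the cases (a)–(c), algorithm CUT-1 stops with a correct answer after at most $(m+1)^{n+2}$ iterations. Each problem (7) has at most $n+1$ cuts. The same holds if, after Step 3, the blocks preceding $\alpha$ are rearranged in any way that keeps each block after its proper face blocks.*

**Proof.** Let $v_*$ be the optimal value of (6), with $v_*=+\infty$ if (6) is infeasible. We show that the following properties hold at the start of each iteration:

(I1) $w_i\in Q$ and $f(w_i)\le v_*$ for all $i$;

(I2) $\alpha_i$ is the first block in the list that $w_i$ violates;

(I3) if $i<j$, then $\alpha_j$ precedes $\alpha_i$, and $w_j\in X_{\alpha_i}$;

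(I4) $w_1,\dots,w_{k-1}$ are affinely independent.

They hold for the empty stack. Suppose that they hold at some iteration.

By (I2), every pair is a witness. For $i<j$, we have $w_j\in X_{\alpha_i}$ by (I3), and $w_i\in X_{\alpha_j}$ by (I2) and (I3). Thus the witnesses are compatible.

By Proposition 1, problem (7) is a relaxation of (6). Therefore, a stop at Step 1 is correct, and otherwise $f(y)\le v_*$. Both (4) and (5) are convex combinations, so $z\in Q$ and $f(z)\le v_*$. Hence a stop at Step 2 is correct as well.

By Proposition 2, $z$ satisfies all of $\alpha_1,\dots,\alpha_k$. In particular, the new block $\alpha$ differs from all of them, and Step 3 preserves (I1)–(I3).

If $w_1,\dots,w_k$ are affinely independent, (I4) is clearly preserved. If they are dependent, then $z\in\operatorname{conv}\{w_1,\dots,w_k\}$. All these points satisfy every block preceding $\alpha_k$, and so does $z$. Thus $\alpha$ comes after $\alpha_k$, the pair $(\alpha_k,w_k)$ is deleted, and (I4) is preserved again.

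A rearrangement of the blocks preceding $\alpha$ changes neither the position of a block on the stack nor its set of predecessors. It therefore preserves (I1)–(I4).

By (I4), $k\le n+2$ at all times, and $k\le n+1$ when (7) is solved. Let $q_i$ be the position of $\alpha_i$ in the list. The number $\sum_i2^{q_i}$ strictly increases at each iteration, since Step 3 adds one power of two and removes only distinct smaller powers. Hence no set $\{q_1,\dots,q_k\}$ occurs twice. The number of iterations is at most $\sum_{k\le n+2}\binom mk\le(m+1)^{n+2}$. $\square$

**Remark 1.** For the system of problem (1), we have $m+1=2^p$, and the list need not be stored. Order the sets $S$ by the value of $\sum_{k\in S}2^k$. If $\mathcal A(z)$ is not copositive, start from $S=P$. For $k=p,\dots,1$, remove $k$ from $S$ whenever the remaining submatrix is still not copositive. The result is the first violated block. Thus an iteration needs at most one SDP call and $p+1$ copositivity tests, and at most $n+2$ witnesses are stored.

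### 4.2. Algorithm CUT-2

In this version, the list is sorted by the dimension $d_\alpha$, and blocks of equal dimension are initially put in uniformly random order. One step is added to each iteration of CUT-1.

*Step 4.* Rearrange the blocks preceding $\alpha$ uniformly at random, keeping them sorted by dimension.

Theorem 2 applies to every run of CUT-2. The next theorem is proved in Appendix A.1.

**Theorem 3.** *For every system and each of the cases (a)–(c), the expected number of iterations of CUT-2 is at most $2(20np^3)^{n+2}$.*

### 4.3. Regularization and Complete Solution of the Copositive Problem

We can now state the main result.

**Theorem 4.** *With exact real arithmetic and SDP calls, the following tasks can be carried out for an arbitrary problem (1):*

(i) *decide whether $X=\emptyset$;*

(ii) *if $X\ne\emptyset$, find $\operatorname{aff}X$, a point $\bar x\in\operatorname{relint}X$, and a finite set $W$ with $W\subset T_{im}\subset\operatorname{conv}W$, for which (2) is a regularization of (1);*

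(iii) *compute $\mathrm{val}$, decide whether it is attained, and, if so, find an optimal solution.*

*The procedure makes at most $2^{O(np)}$ SDP calls. With CUT-2, it makes an expected $(np)^{O(n)}$ SDP calls and an expected $2^p(np)^{O(n)}$ other operations. The implied constants are absolute. Each call has $O(n)$ variables, $O(n)$ linear inequalities, and at most $n+2$ matrix inequalities of order at most $p$.*

**Proof.** We use $O(n^2)$ runs of the algorithm. Each run has at most $n+1$ variables and a polyhedron $Q$ given by $O(n)$ inequalities. By Lemma 1, an iteration costs $2^p(np)^{O(1)}$ operations besides its SDP call. The linear algebra between runs obeys the same bound. All the estimates then follow from Theorems 2 and 3.

(i) Run the algorithm on the system of (1), with $f=0$ and $Q=\mathbb R^n$. If $X\ne\emptyset$, we obtain a point $x^0\in X$.

(ii) We maintain linearly independent vectors $u^1,\dots,u^r$ with $x^0+u^i\in X$, and linearly independent vectors $a^1,\dots,a^s$ orthogonal to $X-x^0$. Initially, $r=s=0$. While $r+s<n$, choose $a\ne0$ orthogonal to all these vectors, and project $x^0+a$ and $x^0-a$ onto $X$, using case (b).

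- If both projections equal $x^0$, then $a$ is orthogonal to $X-x^0$, and we add it to the second family.
- Otherwise, a projection $x'\ne x^0$ satisfies $|a^\top(x'-x^0)|\ge\|x'-x^0\|^2>0$. Then $x'-x^0$ is independent of the $u^i$, and we add it to the first family.

After $n$ rounds, $\operatorname{aff}X=x^0+\operatorname{span}\{u^1,\dots,u^r\}$, and

$$\bar x:=x^0+\frac{u^1+\dots+u^r}{r+1}\in\operatorname{relint}X.$$

Put $D:=\mathcal A(\bar x)$. An affine function that is non-negative on $X$ and vanishes at $\bar x$ vanishes on $X$. Hence $T_{im}=\{t\in T:t^\top Dt=0\}$.

Let $W$ consist of all $\tau\in T$ such that, for $S=\operatorname{supp}\tau$, the matrix $D_S$ is positive semidefinite and its kernel is spanned by $\tau_S$. These are the minimal zeros of [25]. Each $S$ gives at most one of them, found by linear algebra, and $W\subset T_{im}$.

Let $t\in T_{im}$ have support $S$. Then $t_S$ is an interior minimizer of the form of $D_S$ on $\mathbb R^S_+$, so $D_S\succeq0$ and $D_St_S=0$. Thus $t$ lies in the polytope

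$$\{\tau\in T:\ \operatorname{supp}\tau\subset S,\ D_S\tau_S=0\}.$$

Let $\tau$ be a vertex of this polytope, with support $S'$. Since $D_S\succeq0$, every vector of $\ker D_{S'}$, extended by zeros, lies in $\ker D_S$. If $\dim\ker D_{S'}\ge2$, we could move $\tau$ in both directions along a kernel vector with zero sum. Hence $\tau\in W$, and so $T_{im}\subset\operatorname{conv}W$. It follows that $\Omega(W)\cap T_{im}=\emptyset$, which means that $t^\top Dt>0$ on $\Omega(W)$.

(iii) The computation of $\mathrm{val}$ for $X\neq\emptyset$ is given in Appendix A.2. If $\mathrm{val}$ is finite, one more run with $f=0$ and $Q=\{x:c^\top x\le\mathrm{val}\}$ finds an optimal solution or shows that there is none. $\square$

**Remark 2.** The auxiliary semidefinite problems may themselves be irregular. By [23], an arbitrary SDP can be solved completely through polynomially many SDPs that are strictly feasible on both the primal and the dual side. Thus an exact solver for regular SDPs suffices for Theorem 4, with calls of polynomial size.

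### 4.4. Exact Semidefinite Reformulations and Comparison of the Algorithms

Finite termination has a consequence that does not refer to any algorithm.

**Corollary 1.** *For every convex set $Q$ disjoint from $X$, there are at most $n+1$ cuts (3) on principal submatrices of $\mathcal A(x)$ that have no common solution in $Q$. In particular, every problem (1) has a relaxation by at most $n+1$ cuts that has the same optimal value in $[-\infty,+\infty]$ and attains it if and only if (1) does.*

**Proof.** Run CUT-1 in case (a). It must stop at Step 1, which proves the first claim. For the second, take $Q=\mathbb R^n$ if $X=\emptyset$. Take $Q=\{x:c^\top x<\mathrm{val}\}$ if the value is attained, and $Q=\{x:c^\top x\le\mathrm{val}\}$ if it is finite and unattained. No cuts are needed if $\mathrm{val}=-\infty$. $\square$

For the optimal value alone, the witnesses can be removed from the statement.

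**Proposition 3.** *For every problem (1), there is a family $\mathcal B$ of at most $n+1$ subsets of $P$ such that*

$$\mathrm{val}=\inf\{c^\top x:\ \mathcal A(x)_S\succeq0\ \ \forall S\in\mathcal B\}.$$

**Proof.** Let $\Sigma$ be a subsystem of the system of (1), let $Q$ be convex, and let $v(\Sigma,Q)$ be the infimum of $c^\top x$ on $Q\cap X(\Sigma)$. Remove from $\Sigma$ a block $S$ that is maximal by inclusion, obtaining a system $\Sigma'$. Put $Q':=\{x\in Q:\mathcal A(x)_S\succeq0\}$. We claim that $v(\Sigma,Q)$ equals $v(\Sigma',Q)$ or $v(\Sigma',Q')$.

If the first equality fails, some $w\in Q\cap X(\Sigma')$ has $c^\top w<v(\Sigma,Q)$. Then $(S,w)$ is a witness. For each $y\in Q\cap X(\Sigma)$, Proposition 1 gives a point $z=(y+\mu w)/(1+\mu)$ in $Q'\cap X(\Sigma')$, and $c^\top z\le c^\top y$. Since $Q'\cap X(\Sigma')\subset Q\cap X(\Sigma)$, the second equality holds.

Starting from $Q=\mathbb R^n$ and removing all blocks in turn, we obtain a family $\mathcal B$ with the required value. If $|\mathcal B|>n+1$, apply Helly's theorem to the convex sets $\{x:\mathcal A(x)_S\succeq0,\ c^\top x<\mathrm{val}\}$, $S\in\mathcal B$, whose intersection is empty. It yields a subfamily of at most $n+1$ sets with the same value. $\square$

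**Example 1.** Let $n=1$ and $\mathcal A(x)=\begin{pmatrix}x&-1\\-1&0\end{pmatrix}$. The constraints read $xt_1^2\ge2t_1t_2$, $t\in T$. They are inconsistent, but any finitely many of them hold for large $x$. Thus no finite discretization detects the infeasibility. With $f(x)=x^2$, algorithm CUT-1 first finds the witness $(\{1,2\},0)$. Its cut

$$\begin{pmatrix}x&-1-\mu\\-1-\mu&0\end{pmatrix}\succeq0,\qquad\mu\ge0,$$

is infeasible, so the algorithm stops at the second iteration.

Finally, we compare the iteration counts with those of [14]. By Proposition 6 there, each algorithm RLCoP-$k$ collects all vertices of $\operatorname{conv}T_{im}$, and it adds at most $n+2$ indices per iteration. Take $n=1$, $p=2q$ with $q\ge2$, and

$$t^\top\mathcal A(x)t=x\sum_{i=2}^q(t_{2i-1}+t_{2i}-t_1-t_2)^2.$$

Then $T_{im}$ is a cube with $2^q$ vertices, so these algorithms solve at least $2^{p/2}/3$ SIP problems. For every fixed $n$, the procedure of Theorem 4 with CUT-2 solves an expected number of semidefinite problems that is polynomial in $p$. The work that remains exponential in $p$ is linear algebra on small matrices and rearranging the list.

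## 5. Conclusions

Although the copositive cone has no semidefinite representation for $p\ge5$, each individual linear copositive problem has an exact semidefinite relaxation with at most $n+1$ cuts. With exact arithmetic and an exact SDP solver, such a problem can be regularized and solved completely in a number of steps bounded in terms of its dimensions alone. No CQ and no solver for semi-infinite problems is needed.

Our estimates count SDP calls and real arithmetic operations. They do not bound the bit complexity, and we have not studied rounding errors. The expected number of calls is exponential in $n$. We do not know whether it can be made polynomial in both $n$ and $p$ while the remaining work is $2^{O(p)}n^{O(1)}$.

## Abbreviations

| | |
|---|---|
| CoP | Copositive Programming |
| SIP | Semi-Infinite Programming |
| SDP | Semidefinite Programming |
| CQ | Constraint Qualification |

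## Appendix A

### Appendix A.1.

Here we prove Theorem 3.

Associate a rooted tree with a run of CUT-2. The root represents the start, and every pair appended in Step 3 is a node. Its parent is the pair immediately before it on the stack, or the root if there is none. The number of iterations equals the number of nodes. By (I4), the depth is at most $n+2$.

It suffices to show that each node has at most $b:=20np^3$ children in expectation, conditionally on the history up to its creation. Indeed, the expected number of nodes at depth $j$ is then at most $b^j$, and $\sum_{j=0}^{n+2}b^j\le2b^{n+2}$.

Fix a node and this history. Let $\pi(1),\pi(2),\dots$ be the arrangement of the blocks preceding its block, drawn in the ensuing Step 4. For the root, $\pi$ is the initial list. Successive children occupy increasing positions in the list, since a new child appears only by deleting the previous one.

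Fix a position $i$ of $\pi$. Let $z^i$ be the first point computed after the creation of the node that satisfies $\pi(1),\dots,\pi(i-1)$, if there is such a point. Until $z^i$ appears, Step 2 selects blocks only in the first $i-1$ positions, and Step 4 permutes only these positions. This has two consequences.

- The run up to the computation of $z^i$ depends on $\pi$ only through $\pi(1),\dots,\pi(i-1)$.
- The node has a child at position $i$ only if $z^i$ exists and violates $\pi(i)$. Indeed, if $z^i$ satisfies $\pi(i)$, the algorithm stops, creates a child at a later position, or deletes the node.

Let $\mathcal C$ be the set of blocks in $\pi$ that have the dimension assigned to position $i$, and put $M:=|\mathcal C|$. Let $r$ be the number of positions before $i$ that belong to $\mathcal C$. The blocks in these positions form a uniformly random $r$-subset $\mathcal R$ of $\mathcal C$.

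Let $\mathcal V$ be the set of blocks of $\mathcal C$ violated by $z^i$, with $\mathcal V=\emptyset$ if $z^i$ does not exist. Then $\mathcal V\cap\mathcal R=\emptyset$. Given $\pi(1),\dots,\pi(i-1)$ and the run up to $z^i$, the block $\pi(i)$ is uniform on $\mathcal C\setminus\mathcal R$. Hence

$$\Pr(\text{there is a child at position }i)\le\frac{\mathbb E|\mathcal V|}{M-r}.\tag{A1}$$

Suppose that $r\ge1$. A fixed subset of $\mathcal C$ with more than $a$ elements misses $\mathcal R$ with probability at most $\exp(-ar/M)$. By Lemma 2, a non-empty $\mathcal V$ is one of at most $\exp(4np)$ fixed subsets. Therefore,

$$\mathbb E|\mathcal V|\le\int_0^\infty\min\{1,\exp(4np-ar/M)\}\,da=\frac Mr(1+4np).\tag{A2}$$

For $r=0$, bound the probability in (A1) by one. Since $M\le4^p$,

$$\sum_{r=1}^{M-1}\frac{M}{r(M-r)}=2\sum_{r=1}^{M-1}\frac1r\le2(1+p\ln4)\le4p.$$

Thus each dimension contributes at most $1+4p(1+4np)$ children in expectation. There are at most $p$ dimensions, and $p+4p^2+16np^3\le20np^3$. The theorem is proved.

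### Appendix A.2.

Here we compute $\mathrm{val}$ when $X\ne\emptyset$, using the output of part (ii) of Theorem 4.

Take $\operatorname{aff}X$ as the ambient space $\mathbb R^r$, with $\bar x$ as the origin. Up to a known constant, the objective is linear, and we still write it as $c^\top x$. Whenever the ambient dimension is zero, the computation is finished.

Let $\Sigma$ be the system of (1), extended by the one-dimensional blocks $e_k^\top\mathcal A(x)\tau\ge0$, $k\in P$, $\tau\in W$. It has at most $(p+1)2^p$ blocks, and $X(\Sigma)=X$ by Theorem 1.

For any system $\Sigma$, let $\mathcal G(\Sigma)$ be the set of affine functions $x\mapsto t^\top\mathcal A_\alpha(x)t$ with $\alpha\in\Sigma$ and $t\in K_\alpha$. We maintain the following property.

(R) *There is a compact set $G\subset\mathcal G(\Sigma)$ such that $g(0)>0$ for all $g\in G$, and $X(\Sigma)=\{x:g(x)\ge0\ \forall g\in G\}$.*

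Initially, let $G$ consist of the functions $t^\top\mathcal A(x)t$, $t\in\Omega(W)$, and of those functions $e_k^\top\mathcal A(x)\tau$, $\tau\in W$, that do not vanish identically on $\mathbb R^r$. The former are positive at $0$ by part (ii). The latter are positive at $0$ because they are non-negative on $X$ and $0\in\operatorname{int}X$. Thus (R) follows from (2).

Write $g'(d):=g(d)-g(0)$ and $B_\alpha(d):=\mathcal A_\alpha(d)-\mathcal A_\alpha(0)$. The recession cone of $X(\Sigma)$ is the feasible set of the system with the maps $B_\alpha$ in place of $\mathcal A_\alpha$. Run the algorithm on this system $2r$ times, with $f=0$ and

$$Q=\{d:\ c^\top d\le0,\ d_i=\pm1\},\qquad i=1,\dots,r,$$

taking each sign separately. This finds a nonzero recession direction $d$ with $c^\top d\le0$, if one exists. There are three cases.

*Case 1: a direction with $c^\top d<0$ is found.* Then $\mathrm{val}=-\infty$.

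*Case 2: a direction with $c^\top d=0$ is found.* We construct a new system $\Sigma'$. The form of each $B_\alpha(d)$ is non-negative on $K_\alpha$. If it has no zero in $\operatorname{int}K_\alpha$, discard $\alpha$. Otherwise $B_\alpha(d)\succeq0$, and we replace $\alpha$ by its restriction to the cone $K_\alpha\cap U_\alpha$, where $U_\alpha:=\ker B_\alpha(d)$.

The retained blocks can be recognized by linear algebra. Suppose that $B_\alpha(d)\succeq0$. For a face block $\beta$ of $\alpha$, we then have $U_\beta=U_\alpha\cap\operatorname{span}K_\beta$. Hence every extreme ray of $K_\alpha\cap U_\alpha$ either spans $U_\alpha$ or lies in a facet of $K_\alpha$. The rows of $H_\alpha$ that do not vanish on $K_\alpha\cap U_\alpha$ are therefore found from the facet blocks, in order of increasing dimension. The block is retained exactly when no row vanishes.

The family $\Sigma'$ is a system. Indeed, a nonzero face of $K_\alpha\cap U_\alpha$ has the form $F\cap U_\alpha$, where $F$ is a face of $K_\alpha$ whose relative interior meets $U_\alpha$. The face block of $F$ is retained, and its kernel is $U_\alpha\cap\operatorname{span}F$.

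Every nonzero zero of the form of $B_\alpha(d)$ in $K_\alpha$ lies in the relative interior of some face. Hence $\Sigma'$ expresses exactly the inequalities $g\ge0$ with $g\in\mathcal G(\Sigma)$ and $g'(d)=0$. Put $G':=\{g\in G:g'(d)=0\}$. We claim that

$$\operatorname{cl}\big(X(\Sigma)+\mathbb Rd\big)=X(\Sigma')=\{x:g(x)\ge0\ \ \forall g\in G'\}.\tag{A3}$$

Each of these sets is clearly contained in the next. Let $x$ belong to the last one, and let $0<\theta<1$. Then $g(\theta x)>0$ for all $g\in G'$. Thus, on the compact set $\{g\in G:g(\theta x)\le0\}$, the numbers $g'(d)$ are positive and bounded away from zero. On the rest of $G$, they are non-negative. Consequently, $\theta x+\lambda d\in X(\Sigma)$ for large $\lambda$. Letting $\theta\to1$ proves (A3).

Since $c^\top d=0$, the infimum of $c^\top x$ is the same on $X(\Sigma)$ and on $X(\Sigma')$. The latter set is invariant along $d$. Hence the infimum is also unchanged when we restrict $\Sigma'$ to the hyperplane $x_i=0$, where $d_i\ne0$. By (A3), the restricted system has property (R). We repeat the procedure with this system in dimension $r-1$.

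*Case 3: there is no such direction.* We bound the level set $\Lambda:=\{x\in X(\Sigma):c^\top x\le0\}$, which contains the origin. Consider the system with the maps $B_\alpha(y)+y_0\mathcal A_\alpha(0)$. For each $i$ and each sign, minimize $y_0$ subject to this system and to

$$y_i=\pm1,\qquad\|y\|_\infty\le1,\qquad0\le y_0\le1,\qquad c^\top y\le0.$$

These are $2r$ problems of type (c). None has optimal value zero, since $y_0=0$ would give a nonzero recession direction with $c^\top y\le0$. Let $\eta>0$ be the minimum of $1$ and their optimal values.

If $x\in\Lambda$ and $\|x\|_\infty\ge1$, then $(x,1)/\|x\|_\infty$ is feasible for one of these problems. Hence $\Lambda\subset Q:=\{x:\|x\|_\infty\le1/\eta\}$. One more run of type (c), with this $Q$ and $f(x)=c^\top x$, gives the optimal value.

Case 2 occurs at most $n$ times and never increases the number of blocks. The computation therefore uses $O(n^2)$ runs, each with at most $n+1$ variables. This completes the proof of Theorem 4.
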